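# Testing and Confidence Bounding of the Variance of Causal Effects Using Reported Sample Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

If the two potential outcomes have different variances, then the individual causal effect (ICE) is not constant. Published trials, however, report sample moments rather than population moments. This paper determines when a table of sample moments can establish heterogeneity of the ICE with finite-sample error control and no assumption on the outcome distribution. With means and variances, no two-sided test can guarantee more power than its level, however large the trial. With skewness added, a consistent test for a balanced trial exists if and only if the level is at least an explicit constant $\alpha^*\approx0.0739$. With kurtosis added, every level is attainable, and we give a closed-form $p$-value and lower confidence bounds for the variance of the ICE. We discuss two published trials in light of these results.

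## 1 Introduction

Whether a treatment affects all individuals equally is a basic question in causal inference. With potential outcomes (POs) $Y_1$ and $Y_0$, it asks whether the variance $\overline\mu^{(2)}$ of the ICE $Y_1-Y_0$ is zero. Kawakami and Tian [2025, 2026] bounded the central moments of the ICE using the marginal distributions of the POs. Hashimoto, Kawakami and Tian [2026] used only the marginal central moments $\overline\sigma^{(k)}_x$, so that studies without public data can be re-analyzed. Their Theorem 3 includes the sharp bound

$$\overline\mu^{(2)}\ \ge\ \Big(\sqrt{\overline\sigma^{(2)}_1}-\sqrt{\overline\sigma^{(2)}_0}\Big)^2. \tag{1}$$

Their Theorem 7 shows that adding either the third or the fourth marginal moments does not improve (1). Their case studies substitute sample moments for population moments and give no confidence statements.

Existing inference needs either more data or more assumptions. The finite-sample randomization tests of Ding et al. [2016] and Du and Li [2026] use individual outcomes. The $F$-test and its meta-analytic versions [Prendergast and Staudte, 2016] use only summaries, but rely on normality. The kurtosis-corrected tests of Ding et al. [2016, 2019] are asymptotic. So are the intervals of Galanter et al. [2024] for bounds on $\overline\mu^{(2)}$, which use fourth moments or a known outcome range.

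This paper asks: **how many sample moments must a trial report before its table can certify heterogeneity?** We require the error probability to be controlled at every sample size and for every outcome distribution. Our contributions are as follows.

- For tables of order two or three, we reduce the best attainable power to an extremal problem for Poisson processes (Theorem 1).
- We solve this problem for balanced trials (Theorems 2 and 3). Skewness permits a consistent two-sided test exactly at the levels $\alpha\ge\alpha^*$, where

$$\alpha^*=\max_{\lambda>0}\Phi(\lambda)\approx0.0739,\qquad \Phi(\lambda)=e^{-4\lambda}\sum_{\substack{j,k\ge0\\ j\ne k}}\frac{\lambda^{2j+2k}}{(j!\,k!)^2}. \tag{2}$$

- For tables of order four, we give a finite-sample $p$-value (Theorem 4) and a finite-sample lower confidence bound that converges to (1) at rate $n^{-1/2}$ (Theorem 5).

**Table 1.** Largest limiting power that a level-$\alpha$ test can guarantee in a balanced trial.

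| Thm. | Reported for each arm | Against $\overline\sigma^{(2)}_1\ne\overline\sigma^{(2)}_0$ | Against $\overline\sigma^{(2)}_1>\overline\sigma^{(2)}_0$ |
|---|---|---|---|
| 2 | mean, variance | $\alpha$ | $\min\{1,2\alpha\}$ |
| 3 | mean, variance, skewness | $\min\{1,\alpha/\alpha^*\}$ | $\min\{1,2\alpha/\alpha^*\}$ |
| 4 | mean, variance, skewness, kurtosis | $1$ | $1$ |

Using rare outliers to prove impossibility goes back to Bahadur and Savage [1956]; see also Donoho [1988] and Romano [2004]. In those results the outliers go unobserved, and the obstruction persists with the full data. Here the outliers are observed, and the obstruction comes from summarizing the data. To our knowledge, neither the threshold (2) nor assumption-free finite-sample inference on $\overline\mu^{(2)}$ from such tables has appeared before.

## 2 Motivating Example

Hashimoto et al. [2026] re-analyze two arms of the knee surgery trial of Moseley et al. [2002]. Each arm has 44 patients, and the outcome is the time needed for a walking task. The mean and standard deviation (SD) are 52.6 s and 16.4 s after débridement, and 47.7 s and 12.0 s after placebo. Substitution into (1) gives $\overline\mu^{(2)}\ge19.36$, and the two-sided $F$-test gives $p\approx0.04$.

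The same table arises if 43 treated patients have mean 50.9 s and SD 12.0 s, and the remaining patient needs 126 s. The effect could therefore be constant, with one slow walker who happened to be assigned to treatment.

Reported skewness would expose one such outlier. It would not expose two outliers on opposite sides of the mean, whose cubes cancel. Such cancellation requires a coincidence, and $\alpha^*$ is the largest limiting probability that any outcome distribution can give to a misleading coincidence. Fourth powers cannot cancel.

## 3 Notation and Background

Let $P$ be the joint law of $(Y_1,Y_0)$. Write $\overline\sigma^{(k)}_x=\mathbb E[(Y_x-\mathbb E Y_x)^k]$, and let $\overline\mu^{(m)}$ be the $m$-th central moment of $Y_1-Y_0$. The *independent effect deviation* (IED) condition is $(Y_1-Y_0)\perp\!\!\!\perp Y_0$. Under IED, $\overline\mu^{(2)}=\overline\sigma^{(2)}_1-\overline\sigma^{(2)}_0$ [Post and van den Heuvel, 2025].

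A trial observes two independent i.i.d. samples, of sizes $n_1,n_0\ge2$, from the laws of $Y_1$ and $Y_0$. Let $n=n_1+n_0$, and assume $n_x/n\to\pi_x\in(0,1)$. The trial is *balanced* if $\pi_1=1/2$. With $\hat\sigma^{(k)}_x=n_x^{-1}\sum_i(Y_{x,i}-\bar Y_x)^k$, the *table of order $K$* is

$$\hat\theta_K=\big(\bar Y_x,\hat\sigma^{(2)}_x,\dots,\hat\sigma^{(K)}_x\big)_{x=0,1}\in\mathbb R^{2K}.$$

Its population counterpart is $\theta_K(P)$. The table is known without rounding, and the sample sizes are known.

Let $\mathcal H$ be the set of laws under which $Y_1-Y_0$ is almost surely constant. Let $\mathcal A$ be the set of laws with $\mathbb E|Y_x|^K<\infty$ and $\overline\sigma^{(2)}_1\ne\overline\sigma^{(2)}_0$. Let $\mathcal A^+$ be its subset with $\overline\sigma^{(2)}_1>\overline\sigma^{(2)}_0$.

**Definition 1.** A *level-$\alpha$ test of order $K$*, with $0<\alpha<1$, is a sequence of Borel rejection probabilities $\varphi_n:\mathbb R^{2K}\to[0,1]$ such that $\mathbb E_P\varphi_n(\hat\theta_K)\le\alpha$ for all $n$ and all $P\in\mathcal H$. The *best guaranteed power* is

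$$\beta_K(\alpha)=\sup_{(\varphi_n)}\ \inf_{P\in\mathcal A}\ \liminf_{n\to\infty}\ \mathbb E_P\varphi_n(\hat\theta_K).$$

Define $\beta_K^+(\alpha)$ in the same way using $\mathcal A^+$. A test is *consistent* if its power tends to one at every alternative under consideration.

Each alternative is held fixed as $n\to\infty$. No uniformity over alternatives is required.

## 4 Testing from Tables of Order Two and Three

### 4.1 Reduction to a Poisson problem

Let $\Lambda$ be a measure on a bounded subset of $\mathbb R\setminus\{0\}$ with $\int\xi^2\,d\Lambda<\infty$. Let $\Pi_1,\Pi_0$ be independent Poisson processes with intensities $\pi_1\Lambda,\pi_0\Lambda$. Their points represent outliers in units of $\sqrt n$. Counting points with multiplicity, put

$$V_x=\frac1{\pi_x}\sum_{\xi\in\Pi_x}\xi^2,\qquad T_x=\frac1{\pi_x}\sum_{\xi\in\Pi_x}\xi^3 .$$

The outliers create an undetectable variance difference on the events

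$$E_2=\{V_1\ne V_0\},\qquad E_3=\{V_1\ne V_0,\ T_1=T_0=0\}.$$

Let $E_K^+=E_K\cap\{V_1>V_0\}$, and define

$$c_K=\sup_\Lambda\mathbb P(E_K),\qquad c_K^+=\sup_\Lambda\mathbb P(E_K^+).$$

**Theorem 1.** *For $K\in\{2,3\}$,*

$$\beta_K(\alpha)=\min\{1,\alpha/c_K\},\qquad \beta_K^+(\alpha)=\min\{1,\alpha/c_K^+\},$$

*and both values are attained by tests. They are unchanged if all laws are restricted to have bounded support. The value $\beta_K^+$ is also unchanged if all laws are required to satisfy IED.*

The attaining test rejects, possibly with randomization, when the sample variances are separated and no reported central moment is extreme. Bounded support here means that each law is bounded, with no common bound known.

### 4.2 Means and variances

**Theorem 2.** *For every allocation, $c_2=1$, and hence $\beta_2(\alpha)=\alpha$. For a balanced trial, $c_2^+=1/2$.*

Thus the population variances identify the positive bound (1), but the sample variances guarantee no more two-sided power than ignoring the data.

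### 4.3 Means, variances, and skewness

Let $I_0(y)=\sum_{j\ge0}(y/2)^{2j}/(j!)^2$ be the modified Bessel function. The following is our main result.

**Theorem 3.** *(1). For a balanced trial, $c_3=\alpha^*$ and $c_3^+=\alpha^*/2$. Hence a consistent level-$\alpha$ test of order three exists against $\mathcal A$ if and only if $\alpha\ge\alpha^*$, and against $\mathcal A^+$ if and only if $\alpha\ge\alpha^*/2$.*

*(2). If $\pi_1\ne1/2$, then*

$$0.082<c_3\le\max_{L>0}\ e^{-L}\big\{I_0(\pi_1L)\,I_0(\pi_0L)-1\big\},$$

*with equality on the right when $\pi_1$ is irrational.*

The maximum in (2) occurs near $\lambda=0.562$. At the 5% level, the best guaranteed two-sided power is about $0.68$, and unequal allocation lowers it. In a balanced trial, a consistent one-sided test exists at the 5% level but not at the 2.5% level.

### 4.4 Consequences

If $\hat L$ is a $(1-\alpha)$ lower confidence bound for an even central moment of the ICE, then rejecting when $\hat L>0$ is a level-$\alpha$ test. Theorems 1–3 therefore give the following.

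**Corollary 1.** *Let $K=2$, or let $K=3$ and $\alpha<\alpha^*$. No function of $\hat\theta_K$ is both a finite-sample $(1-\alpha)$ lower confidence bound for $\overline\mu^{(2)}$ and a consistent estimator of the right side of (1), for all bounded laws.*

The loss of power is not confined to nearly equal variances.

**Corollary 2.** *Consider a balanced trial and $K\in\{2,3\}$. Let $O\subset\mathbb R^{2K}$ be a nonempty open set of tables with $\overline\sigma^{(2)}_1>\overline\sigma^{(2)}_0>0$. Every level-$\alpha$ test of order $K$ satisfies*

$$\inf_{P:\ \theta_K(P)\in O}\ \liminf_n\ \mathbb E_P\varphi_n(\hat\theta_K)\le(2e)^{K-1}\alpha .$$

Replication helps where a larger sample does not.

**Corollary 3.** *Consider a fixed number $J$ of independent balanced trials, each with its own law and each reporting a table of order $K\in\{2,3\}$. For testing "every law is in $\mathcal H$" against "every law is in $\mathcal A^+$", the best guaranteed power is $\min\{1,\alpha/(c_K^+)^J\}$.*

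For $K=2$ the threshold is $2^{-J}$, the smallest $p$-value of the sign test. A consistent meta-analysis of SDs at the one-sided 5% level therefore needs at least five trials, whatever their sizes.

## 5 Testing and Confidence Bounds from Tables of Order Four

Put $q=\lfloor\min(n_1,n_0)/2\rfloor$ and

$$S_x=\frac{n_x}{n_x-1}\,\hat\sigma_x^{(2)},\qquad Q_x=\frac{n_x}{2(n_x-1)}\Big\{\hat\sigma_x^{(4)}+3\big(\hat\sigma_x^{(2)}\big)^2\Big\}.$$

**Theorem 4.** *With the convention $0/0=0$, define*

$$\Gamma=\frac{q\,(S_1-S_0)^2}{Q_1+Q_0-2S_1S_0},\qquad \hat p=\min\{1,\,2e^{-\Gamma/2}\}.$$

*Then $\mathbb P(\hat p\le\alpha)\le\alpha$ for every $P\in\mathcal H$ and all sample sizes. If the fourth moments are finite and the variances differ, then $\hat p\to0$ exponentially fast, almost surely. Hence $\beta_K(\alpha)=\beta_K^+(\alpha)=1$ for all $K\ge4$.*

**Remark.** The same $p$-value is valid for a fixed finite population with a constant effect under complete randomization.

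For confidence bounds, fix a tuning constant $\rho>0$ independently of the data, and put

$$\ell=\log\frac4\alpha,\qquad S_x^-=S_x-\rho Q_x-\frac{\ell}{q\rho},\qquad S_x^+=S_x+\frac{\ell}{q\rho}.$$

**Theorem 5.** *(1). For every $P$ with finite $\overline\mu^{(2)}$ and all sample sizes, with probability at least $1-\alpha$,*

$$\overline\mu^{(2)}\ \ge\ \hat L:=\max_{x\in\{0,1\}}\Big(\sqrt{(S_x^-)_+}-\sqrt{S^+_{1-x}}\Big)_+^2 .$$

*(2). Under IED, on the same event, $\overline\mu^{(2)}\ge\hat L_{\rm IED}:=S_1^--S_0^+$.*

*(3). Suppose the fourth moments are finite, both variances are positive, and $\rho=\rho_0/\sqrt q$ for a fixed $\rho_0>0$. Then*

$$\hat L=\Big(\sqrt{\overline\sigma^{(2)}_1}-\sqrt{\overline\sigma^{(2)}_0}\Big)^2+O_P(n^{-1/2}),\qquad \hat L_{\rm IED}=\overline\sigma^{(2)}_1-\overline\sigma^{(2)}_0+O_P(n^{-1/2}).$$

By Jensen's inequality, the same event gives $\overline\mu^{(m)}\ge\hat L^{m/2}$ for all even $m$.

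**Remark.** These bounds cannot be obtained by substituting confidence intervals for the marginal variances into (1). By the Bahadur–Savage argument, a variance has no useful assumption-free upper confidence bound. The proof instead applies the same bounded contraction to both arms.

## 6 Case Studies

### 6.1 The trial of Moseley et al. [2002]

**Summary of the study.** The table, given in Section 2, has order two.

**Results.** The plug-in bound $19.36$ is compatible with a constant effect and one outlier. Theorem 2 shows that a larger trial would not remove this kind of ambiguity. The data set constructed in Section 2 has sample kurtosis above $9.5$ in the treated arm, so a reported kurtosis near $3$ would have excluded it.

### 6.2 The trial of Špirtović et al. [2023]

**Summary of the study.** This trial measured muscle mass after an aerobics program. We take the central moments computed by Hashimoto et al. [2026] as the sample moments. The triple $(n_x,\hat\sigma_x^{(2)},\hat\sigma_x^{(4)})$ is $(34,\ 27.689,\ 2509.282)$ under treatment and $(30,\ 20.912,\ 1597.113)$ under control.

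**Results.** Theorem 4 gives $\Gamma\approx0.26$ and $\hat p=1$. Although the plug-in value of (1) is positive, the test finds no evidence of heterogeneity. The asymptotic kurtosis-corrected test agrees, with $z\approx0.7$. The same moments would give $\hat p\le0.05$ with about 870 participants per arm.

## 7 Conclusion

The moments needed to identify heterogeneity differ from those needed to certify it. Population variances suffice for (1). Sample variances do not support a consistent assumption-free test, skewness supports one only from the level $\alpha^*$ upward, and kurtosis supports one at every level. Trials that cannot release their data should therefore report the kurtosis of each arm.

The negative results concern validity over all outcome distributions. They do not apply when the outcome has a known fixed range, or when only pointwise asymptotic validity is required. The optimal test of order three uses a calibration that we do not compute, and the constants in Section 5 are not optimized. We have not determined $c_3$ for rational $\pi_1\neq1/2$, or the thresholds for arms that differ only in higher moments.

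## Appendix A: Proofs

### A.1 Lemmas

**Lemma 1.** *(1). The suprema defining $c_K$ and $c_K^+$ may be restricted to finitely supported $\Lambda$.*

*(2). Let $T=\sum_{z\in\mathcal Z}zN_z$, where $\mathcal Z\subset\mathbb R\setminus\{0\}$ is finite and the $N_z$ are independent Poisson variables with means $\lambda_z$. If $L=\sum_z\lambda_z$, then $\mathbb P(T=0)\le e^{-L}I_0(L)$. This bound is decreasing in $L$.*

Part (2) is a standard concentration bound of the type in Kanter [1976].

*Proof.* (1): For $K=2$, round each point toward zero to a multiple of $2^{-j}$, and discard the points that become zero. The resulting intensity has finite support, and the resulting $V_x$ converge almost surely to the original ones as $j\to\infty$. The events $E_2$ and $E_2^+$ are open conditions on $(V_1,V_0)$, so Fatou's lemma applies.

Let $K=3$. An infinitely divisible law with infinite Lévy measure has no atoms [Sato, 1999, Theorem 27.4]. Hence $\mathbb P(E_3)=0$ if $\Lambda$ is infinite. Suppose $\Lambda$ is finite. If $\Pi_x$ has a point from the nonatomic part of $\Lambda$, then $T_x\ne0$ almost surely. Deleting that part therefore cannot decrease $\mathbb P(E_3)$ or $\mathbb P(E_3^+)$. Keeping only finitely many atoms then changes these probabilities by at most the discarded mass.

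(2): Assume $L>0$. By convexity of the exponential,

$$|\mathbb Ee^{iyT}|=\exp\Big\{-\sum_z\lambda_z(1-\cos yz)\Big\}\le\sum_z\frac{\lambda_z}{L}\,e^{-L(1-\cos yz)}.$$

Since $\mathbb P(T=0)=\lim_{R\to\infty}(2R)^{-1}\int_{-R}^R\mathbb Ee^{iyT}dy$, we obtain

$$\mathbb P(T=0)\le\frac1{2\pi}\int_0^{2\pi}e^{-L(1-\cos y)}dy=e^{-L}I_0(L).$$

The integral is decreasing in $L$. ∎

The next lemma is a simple case of known results on images of measures; see Davydov et al. [1998].

**Lemma 2.** *Let $\Theta$ have a continuous density $f$ on $\mathbb R^d$ that vanishes outside a closed ball $\mathbb B$. Let $\Psi_n:\mathbb B\to\mathbb R^d$ be random maps, independent of $\Theta$, that converge almost surely in $C^1(\mathbb B)$ to a fixed invertible linear map $\Psi$. Then the law of $\Psi_n(\Theta)$ converges in total variation to that of $\Psi(\Theta)$.*

*Proof.* We may assume that $\Psi$ is the identity. Fix a realization of $(\Psi_n)$. For large $n$ we have $\|D\Psi_n-I\|\le1/2$ on the convex set $\mathbb B$, so $\Psi_n$ is injective with nonzero Jacobian. Let $f_n$ be the density of $\Psi_n(\Theta)$. By a change of variables and dominated convergence,

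$$\int\min(f_n,f)=\int_{\mathbb B}\min\big\{f(\theta),\ f(\Psi_n(\theta))\,|\det D\Psi_n(\theta)|\big\}\,d\theta\longrightarrow1.$$

Averaging over realizations proves the claim. ∎

**A smooth family of outcomes.** Fix a compact subset of $\{(v,t):v>0,\ t\ne0\}$. Let $\varepsilon$ be a uniform random sign. Let $\zeta$ be an independent two-point variable with mean $0$, variance $1$ and third moment $\gamma$. Choose $\gamma$ so large that $|t/\gamma|^{2/3}<v$ on the compact set, and put

$$W(v,t)=\sqrt{v-|t/\gamma|^{2/3}}\ \varepsilon+(t/\gamma)^{1/3}\zeta .$$

This variable is bounded, and its first three moments are $(0,v,t)$. Its two coefficients are smooth in $(v,t)$. Each sample moment of i.i.d. copies is a polynomial in these two coefficients, with weights given by sample means of $\varepsilon^i\zeta^j$. By the strong law, the first three sample moments converge almost surely to $(0,v,t)$ in $C^1$, as functions of $(v,t)$.

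Below, constructions are written for $K=3$, with table coordinates $\theta=(m_x,v_x,t_x)_{x=0,1}$. For $K=2$, use $W(v)=\sqrt v\,\varepsilon$ and omit all third-moment coordinates.

**Lemma 3.** *Let $O$ be an open subset of $\{v_1,v_0>0,\ v_1\ne v_0\}$. Suppose $\liminf_n\mathbb E_P\varphi_n(\hat\theta_K)\ge\beta$ for every bounded $P$ with $\theta_K(P)\in O$. Then*

$$\liminf_n\int\varphi_nf\ge\beta$$

*for every probability density $f$ on $O$. If $O\subset\{v_1>v_0\}$, the hypothesis is needed only for laws satisfying IED.*

*Proof.* Remove the hyperplanes $t_0=0$, $t_1=0$ and $t_1=t_0$ from $O$. Consider continuous densities that vanish outside a closed ball in the remaining open set. Their finite mixtures are $L^1$-dense among the densities on $O$. Since $0\le\varphi_n\le1$, it suffices to treat one such density $f$.

Suppose $v_1>v_0$ on the ball; otherwise exchange the arms. Define $P_\theta$ by

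$$Y_0=m_0+W(v_0,t_0),\qquad Y_1=Y_0+m_1-m_0+W'(v_1-v_0,\ t_1-t_0),$$

where $W'$ is an independent family of the same kind. This law is bounded, satisfies IED, and has population table $\theta$.

By the strong law argument above, the sample table converges almost surely in $C^1$ to the identity map of $\theta$. Lemma 2 gives

$$\int\varphi_nf=\int\mathbb E_{P_\theta}\varphi_n(\hat\theta_K)\,f(\theta)\,d\theta+o(1).$$

Now apply Fatou's lemma. ∎

For $M\ge1$, let $C_M$ be the event that

$$|\hat\sigma_1^{(2)}-\hat\sigma_0^{(2)}|\ge1/M,\qquad |\hat\sigma_x^{(k)}|\le M\quad(x=0,1;\ 2\le k\le K).$$

Let $C_M^+=C_M\cap\{\hat\sigma_1^{(2)}>\hat\sigma_0^{(2)}\}$.

**Lemma 4.** *For $K\in\{2,3\}$ and each fixed $M$,*

$$\limsup_n\sup_{P\in\mathcal H}\mathbb P(C_M)\le c_K,\qquad \limsup_n\sup_{P\in\mathcal H}\mathbb P(C^+_M)\le c_K^+.$$

*Proof.* We treat $C_M$; the proof for $C_M^+$ is the same. Take a subsequence, and null laws along it, for which $\mathbb P(C_M)$ tends to the limit superior. We may assume that this limit is positive. Central moments are invariant under shifts, so we may assume that both arms are sampled from one law $F_n$ with median zero.

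*Truncation.* With probability tending to one, each arm contains a nonpositive observation and a nonnegative observation. On $C_M$, the range of arm $x$ is at most $(2n_x\hat\sigma_x^{(2)})^{1/2}\le r\sqrt n$, where $r=\sqrt{2M}$. Outside an event of probability $o(1)$, $C_M$ therefore implies that all observations lie in $[-r\sqrt n,r\sqrt n]$.

Conditioning $F_n$ on this interval thus lowers $\mathbb P(C_M)$ by at most $o(1)$. After conditioning and recentering, the observations are copies of a variable $Z$ with $\mathbb EZ=0$ and $|Z|\le2r\sqrt n$.

*Bounded variance.* Let $s_n^2=\mathbb EZ^2$. The sample mean of $Z^2$ in arm $x$ has variance at most $4r^2ns_n^2/n_x=O(s_n^2)$. Also $\mathbb E\bar Z_x^2=s_n^2/n_x$. If $s_n\to\infty$ along a subsequence, then $\hat\sigma_x^{(2)}/s_n^2\to1$ in probability, which forces $\mathbb P(C_M)\to0$. Hence $s_n$ is bounded, and $\bar Z_x\to0$ in probability.

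*Poisson limit.* The measures $\nu_n(d\xi)=n\xi^2\,\mathbb P(Z/\sqrt n\in d\xi)$ on $[-2r,2r]$ have mass $s_n^2$. Along a further subsequence they converge weakly. Write the limit as $v\delta_0+\xi^2\Lambda(d\xi)$, where $\Lambda(\{0\})=0$.

For real $y,y'$, the function $(e^{iy\xi^2+iy'\xi^3}-1)/\xi^2$ extends continuously to $0$ with value $iy$. Therefore

$$\Big(\mathbb Ee^{iyZ^2/n+iy'Z^3/n^{3/2}}\Big)^{n_x}\longrightarrow\exp\Big\{\pi_x\Big[iyv+\int\big(e^{iy\xi^2+iy'\xi^3}-1\big)\,d\Lambda\Big]\Big\}.$$

The arms are independent and $\bar Z_x\to0$, so

$$\big(\hat\sigma_x^{(2)},\ \hat\sigma_x^{(3)}/\sqrt n\big)_{x=0,1}\ \Longrightarrow\ \big(v+V_x,\ T_x\big)_{x=0,1}.$$

For $K=2$, the portmanteau theorem gives $\limsup\mathbb P(C_M)\le\mathbb P(|V_1-V_0|\ge1/M)\le c_2$. For $K=3$ and every $\epsilon>0$, it gives

$$\limsup\mathbb P(C_M)\le\mathbb P\big(|V_1-V_0|\ge1/M,\ |T_1|\le\epsilon,\ |T_0|\le\epsilon\big).$$

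Letting $\epsilon\downarrow0$ bounds the left side by $\mathbb P(E_3)\le c_3$. ∎

**Lemma 5.** *Put $A(u)=e^u-1-u$, $B(w)=e^w-1-w-w^2/2$, and*

$$g(u,w)=e^{-u-w}\{A(u)+B(w)\}.$$

*If $u,w\ge1/2$ and $u+w\le5/2$, then $g(u,w)>0.06$.*

*Proof.* If $u\ge1$, then $g\ge e^{-5/2}\{A(1)+B(1/2)\}>0.0609$. Suppose $u<1$. We have

$$\partial_wg=e^{-u-w}\{w^2/2-A(u)\},\qquad \partial_ug=e^{-u-w}\{u-B(w)\}.$$

Since $A(1)<1.2^2/2$, replacing $w$ by $\min(w,1.2)$ does not increase $g$. Since $B(1.2)<1/2$, then replacing $u$ by $1/2$ does not increase $g$ either. Finally, $g(1/2,\cdot)$ is minimized at $w_*=\sqrt{2A(1/2)}>0.54$, where it equals

$$e^{-1/2}\{1-(1+w_*)e^{-w_*}\}>e^{-1/2}\{1-1.54\,e^{-0.54}\}>0.062.\qquad∎$$

### A.2 Proofs

**Proof of Theorem 1.** We give the two-sided proof. For the one-sided proof, use $C_M^+$, $E_K^+$ and $c_K^+$ throughout.

*Attainment.* Let $a_n(M)=\sup_{P\in\mathcal H}\mathbb P(C_M)$. By Lemma 4 and a diagonal argument, there is a sequence $M_n\to\infty$ with $\limsup_na_n(M_n)\le c_K$. With $\alpha/0=\infty$, define

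$$\varphi_n=\min\{1,\alpha/a_n(M_n)\}\,\mathbf 1_{C_{M_n}}.$$

This test has level $\alpha$ for every $n$. Under any fixed alternative, the law of large numbers gives $\mathbb P(C_{M_n})\to1$. The limiting power is therefore at least $\min\{1,\alpha/c_K\}$.

*Upper bound.* Suppose a test has level $\alpha$ on the bounded null laws, and limiting power at least $\beta$ at every bounded alternative. Fix a finitely supported $\Lambda$. By Lemma 1(1), it suffices to show that $\beta\,\mathbb P(E_K)\le\alpha$.

Draw $\eta=(m_1,m_0,v,t,a,b)$ from a continuous density supported on a closed ball in $\{v>0,\ t\ne0,\ a>0\}$. For $K=2$, omit $t$ and fix $b=0$. For large $n$, independently give each unit the label $\xi$ with probability $\Lambda(\{\xi\})/n$, and otherwise no label. Set $Y_x=m_x+Z$, where

$$Z=\begin{cases}W(v,t)&\text{for an unlabeled unit},\\ \sqrt{na}\,\xi+b/(3a)&\text{for a unit with label }\xi.\end{cases}$$

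For each $\eta$, this is a bounded law in $\mathcal H$.

Let $\omega$ be the pair of multisets of labels in the two arms. It is independent of $\eta$. Its probability mass function $\mathbb P_n(\omega)$ converges pointwise to that of $(\Pi_1,\Pi_0)$.

Condition on a fixed $\omega\in E_K$. The labeled units of arm $x$ contribute $o(1)$ to the sample mean of $Z$, and $aV_x+o(1)$ to that of $Z^2$. For $K=3$ we have $\sum\xi^3=0$ in each arm, so their contribution to the sample mean of $Z^3$ is

$$\frac1{n_x}\Big\{(na)^{3/2}\sum\xi^3+nb\sum\xi^2+O(\sqrt n)\Big\}=bV_x+o(1).$$

These estimates hold in $C^1$ as functions of $\eta$. Realize the unlabeled units of each arm as an initial segment of one i.i.d. sequence. The table then converges almost surely in $C^1$ to

$$\Psi_\omega(\eta)=(m_x,\ v+aV_x,\ t+bV_x)_{x=0,1}. \tag{3}$$

This linear map is invertible because $V_1\ne V_0$. Hence $\Psi_\omega(\eta)$ has a density $f_\omega$ on $\{v_1,v_0>0,\ v_1\ne v_0\}$. If $\omega\in E_K^+$, this density is supported in $\{v_1>v_0\}$.

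By Lemma 2, $\mathbb E[\varphi_n(\hat\theta_K)\mid\omega]=\int\varphi_nf_\omega+o(1)$. By Lemma 3, its limit inferior is at least $\beta$. The level constraint also holds for mixtures of null laws, so Fatou's lemma gives

$$\alpha\ \ge\ \liminf_n\sum_{\omega\in E_K}\mathbb P_n(\omega)\,\mathbb E[\varphi_n(\hat\theta_K)\mid\omega]\ \ge\ \beta\,\mathbb P(E_K). \tag{4}$$

Only bounded laws were used. In the one-sided case, all of them satisfy IED. ∎

**Proof of Theorem 2.** Take $\Lambda=\lambda\delta_1$. Given $\Pi_0$, at most one value of the count $|\Pi_1|$ makes $V_1=V_0$. The largest atom of a Poisson law tends to zero as its mean grows, so $\mathbb P(E_2)\to1$ as $\lambda\to\infty$. In a balanced trial, symmetry gives $\mathbb P(E_K^+)=\mathbb P(E_K)/2$ for every $\Lambda$ and both values of $K$. ∎

**Proof of Theorem 3.** (1): By the symmetry just noted, it suffices to prove $c_3=\alpha^*$. By Lemma 1(1), we may take $\Lambda$ finitely supported.

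Substitute $z=\xi^3$. The two arms then have independent Poisson counts $N_z$ and $N'_z$, with common means $\lambda_z$, indexed by a finite set $\mathcal Z\subset\mathbb R\setminus\{0\}$. Put

$$T=\sum_zzN_z,\qquad V=\sum_z|z|^{2/3}N_z,$$

and define $T',V'$ from the $N'_z$ in the same way. We must maximize

$$D=\mathbb P(E),\qquad E=\{T=T'=0,\ V\ne V'\}.$$

Write $p(y)=\mathbb P(T=y)$, $u=\sum_{z>0}\lambda_z$, $w=\sum_{z<0}\lambda_z$ and $L=u+w$. The value of $D$ is unchanged when $\mathcal Z$ is multiplied by a nonzero constant.

*Two opposite points.* If $\mathcal Z=\{-1,1\}$, then

$$D=e^{-2(u+w)}\sum_{j\ne k}\frac{(uw)^{j+k}}{(j!\,k!)^2}\le\Phi(\sqrt{uw}), \tag{5}$$

with equality when $u=w$. Thus $c_3\ge\alpha^*$. Keeping the terms with $j+k\le3$ at $\lambda=0.56$ gives

$$\alpha^*\ge2\lambda^2e^{-4\lambda}\Big(1+\frac{\lambda^2}4+\frac{5\lambda^4}{18}\Big)>0.0738. \tag{6}$$

*Existence of a maximizer.* Suppose that $D>\alpha^*$ for some $\mathcal Z$ and some rates. If $L\ge5/2$, Lemma 1(2) gives

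$$D\le p(0)^2\le\{e^{-5/2}I_0(5/2)\}^2<0.2701^2<0.073.$$

So the continuous function $D$ attains its maximum over $[0,\infty)^{\mathcal Z}$ at a point with $L<5/2$. Fix this point, delete the elements of $\mathcal Z$ with zero rate, and let $s=|\mathcal Z|$.

*First-order conditions.* Termwise differentiation of the Poisson probabilities gives

$$\lambda_z\,\partial_{\lambda_z}D=\mathbb E[(N_z+N'_z)\mathbf 1_E]-2\lambda_zD.$$

This derivative vanishes at the maximizer. By symmetry between the arms,

$$\mathbb E[N_z\mathbf 1_E]=\mathbb E[N'_z\mathbf 1_E]=\lambda_zD\qquad(z\in\mathcal Z). \tag{7}$$

On $E$, some arm is nonempty and has sum zero, so it contains points of both signs. Summing (7) over both arms and over $z>0$ gives $2uD\ge D$. Likewise $2wD\ge D$. Together with $L<5/2$, this yields

$$1/2\le u,w\le2. \tag{8}$$

Next, the Poisson identity $\mathbb E[N_zh(T)]=\lambda_z\mathbb Eh(T+z)$ gives

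$$\lambda_zD=\mathbb E[N_z\mathbf 1_E]\le\mathbb E[N_z\mathbf 1_{\{T=0\}}]\,p(0)=\lambda_z\,p(-z)\,p(0).$$

Divide by $\lambda_z$ and sum over $z$. With $\delta=\mathbb P\big(T\notin\{0\}\cup(-\mathcal Z)\big)$, we obtain

$$sD\le p(0)\{1-\delta-p(0)\}\le\frac{(1-\delta)^2}{4}. \tag{9}$$

*Four or more points.* If $s\ge4$, then (9) gives $D\le1/16$, contradicting (6).

Both signs occur by (8), so $s\in\{2,3\}$. After multiplying $\mathcal Z$ by a nonzero constant, we may assume that $-1$ is its only negative element. Then $\delta$ is at least the total probability of two disjoint events:

- (a) $N_{-1}=0$, there is at least one positive point, and $T\ne1$;
- (b) there is no positive point, $N_{-1}\ge1$, and $N_{-1}\notin\mathcal Z$.

Let $h_k$ be the probability that $k$ independent draws from the distribution $(\lambda_z/u)_{z>0}$ sum to $1$. The two events have probabilities

$$e^{-L}\sum_{k\ge1}\frac{u^k}{k!}(1-h_k)\qquad\text{and}\qquad e^{-L}\sum_{k\ge1,\ k\notin\mathcal Z}\frac{w^k}{k!}. \tag{10}$$

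By (8), the sequences $u^k/k!$ and $w^k/k!$ are nonincreasing for $k\ge1$.

*Three points.* A strictly increasing random walk visits $1$ at most once, so $\sum_kh_k\le1$. The first sum in (10) is therefore at least $A(u)$. The second sum omits at most two terms, so it is at least $B(w)$. Lemma 5 gives $\delta>0.06$, and (9) gives

$$D<0.94^2/12<0.0737.$$

This contradicts (6).

*Two points.* We may take $\mathcal Z=\{-1,z_0\}$ with $z_0\ge1$. The case $z_0=1$ is excluded by (5). If $z_0>1$, then every $h_k$ is zero. The second sum in (10) omits at most one term, and that term has $k\ge2$. Since $1\le L<5/2$,

$$\delta\ge e^{-L}\{u+A(u)+w+B(w)\}=Le^{-L}+g(u,w)>0.26.$$

Then (9) gives $D<0.74^2/8<0.069$, again contradicting (6). Hence $c_3=\alpha^*$. The statements about tests follow from Theorem 1.

(2): Let $\Lambda$ be finitely supported with total mass $L$. The event $E_3$ requires $T_1=T_0=0$, and it fails when both processes are empty. Lemma 1(2) gives

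$$\mathbb P(E_3)\le e^{-L}I_0(\pi_1L)I_0(\pi_0L)-e^{-L}.$$

Now take $\Lambda=\lambda(\delta_1+\delta_{-1})$, so that $L=2\lambda$. The probability that arm $x$ has exactly $j_x$ points of each sign, for both $x$, is

$$e^{-2\lambda}\prod_x\frac{(\pi_x\lambda)^{2j_x}}{(j_x!)^2}.$$

This configuration lies in $E_3$ exactly when $j_1/\pi_1\ne j_0/\pi_0$. For irrational $\pi_1$, only $(0,0)$ is excluded, so the upper bound is attained.

For any $\pi_1\ne1/2$, all configurations with $j_1+j_0\in\{1,2\}$ lie in $E_3$. With $r=\pi_1\pi_0$, their total probability is

$$e^{-2\lambda}\Big[\lambda^2(1-2r)+\lambda^4\Big\{\frac{(1-2r)^2}{4}+\frac{r^2}{2}\Big\}\Big].$$

This is decreasing in $r\in[0,1/4]$. At $r=1/4$ and $\lambda=1.2$, it equals $0.9144\,e^{-2.4}>0.082$. ∎

**Proof of Corollary 2.** For $K=2$, take $\Lambda=\delta_1$ and the configuration $\Pi_1=\{1\}$, $\Pi_0=\emptyset$. For $K=3$, take $\Lambda=\delta_1+\delta_{-1}$ and the configuration $\Pi_1=\{1,-1\}$, $\Pi_0=\emptyset$. In each case this configuration $\omega$ has probability $(2e)^{-(K-1)}$.

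The map (3) is a linear bijection from $\{v,a>0\}$ onto $\{v_1>v_0>0\}$. We can therefore choose the ball for $\eta$ inside $\Psi_\omega^{-1}(O)$. Apply Lemma 3 on $O$, and keep only the term $\omega$ in (4). ∎

**Proof of Corollary 3.** For attainment, use the intersection of the $J$ events $C_M^+$. By independence and Lemma 4, its largest null probability has limit superior at most $(c_K^+)^J$. Calibrate it as in the proof of Theorem 1.

For the upper bound, apply the constructions of Lemma 3 and Theorem 1 in each trial, with all parameters drawn jointly from a ball in $\mathbb R^{2KJ}$. The limiting maps are block diagonal with invertible blocks, so Lemma 2 applies as before. The labels are independent across trials, and (4) becomes $\alpha\ge\beta\,\mathbb P(E_K^+)^J$. ∎

**Proof of Theorem 4.** We combine Hoeffding's [1963] averaging over permutations with self-normalization under sign symmetry [Efron, 1969].

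Order each arm uniformly at random, independently of the other, and form $q$ disjoint consecutive pairs in each. Let $H_{xi}$ be half the squared difference within pair $i$ of arm $x$. Writing $\mathcal D$ for the observed data, direct expansion gives

$$\mathbb E[H_{xi}\mid\mathcal D]=S_x,\qquad \mathbb E[H_{xi}^2\mid\mathcal D]=Q_x. \tag{11}$$

Put $U_i=H_{1i}-H_{0i}$ and $R=\sum_iU_i\big/(\sum_iU_i^2)^{1/2}$, with $0/0=0$. Then

$$\mathbb E\Big[\sum_iU_i\,\Big|\,\mathcal D\Big]=q(S_1-S_0),\qquad \mathbb E\Big[\sum_iU_i^2\,\Big|\,\mathcal D\Big]=q(Q_1+Q_0-2S_1S_0).$$

The conditional Cauchy–Schwarz inequality gives $\Gamma\le\mathbb E[R^2\mid\mathcal D]$.

Under a constant effect, exchanging the units of the $i$-th pairs between the arms changes $U_i$ to $-U_i$ and preserves the joint law. This also holds in a fixed population under complete randomization. Conditioning on $(|U_i|)_i$ and using $\cosh y\le e^{y^2/2}$ gives $\mathbb E\cosh(zR)\le e^{z^2/2}$.

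The function $y\mapsto\cosh(z\sqrt y)$ is increasing and convex on $[0,\infty)$. By Jensen's and Markov's inequalities, for $z>0$,

$$\mathbb P(\Gamma\ge z^2)\le\frac{\mathbb E\cosh(z\sqrt\Gamma)}{\cosh(z^2)}\le\frac{\mathbb E\cosh(zR)}{\cosh(z^2)}\le2e^{-z^2/2}.$$

This proves validity. Under an alternative with finite fourth moments, the strong law shows that $\Gamma/q$ converges almost surely to a positive constant. ∎

**Proof of Theorem 5.** We use an exponential truncation in the style of Catoni [2012]. With $H_{xi}$ as above, define

$$G_x=\rho^{-1}\,\mathbb E\big[1-e^{-\rho H_{x1}}\big].$$

*Confidence intervals for $G_x$.* The variables $H_{x1},\dots,H_{xq}$ are i.i.d. By (11) and Jensen's inequality,

$$\mathbb Ee^{-q\rho S_x}\le(1-\rho G_x)^q\le e^{-q\rho G_x}.$$

The function $\log(2-e^{-y})$ has value $0$ and slope $1$ at $y=0$. For $y\ge0$, its second derivative is $-2e^y/(2e^y-1)^2\ge-2$. Hence $e^{y-y^2}\le2-e^{-y}$, and in the same way

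$$\mathbb Ee^{q(\rho S_x-\rho^2Q_x)}\le(1+\rho G_x)^q\le e^{q\rho G_x}.$$

Apply Markov's inequality to both bounds in both arms. With probability at least $1-4e^{-\ell}=1-\alpha$,

$$S_x^-\le G_x\le S_x^+\qquad(x=0,1). \tag{12}$$

(1): Let $(Y_1',Y_0')$ be an independent copy of $(Y_1,Y_0)$, and put $\Delta_x=Y_x-Y_x'$. Then $\Delta_1-\Delta_0$ has mean zero and second moment $2\overline\mu^{(2)}$.

The function $\psi(y)=(1-e^{-y^2})^{1/2}$ is 1-Lipschitz, because it is continuous and $\psi'(y)^2=y^2e^{-2y^2}/(1-e^{-y^2})\le1$ for $y\ne0$. Also $\sqrt{\rho G_x}=\|\psi(\sqrt{\rho/2}\,\Delta_x)\|_2$. The triangle inequality gives

$$\big|\sqrt{G_1}-\sqrt{G_0}\big|\le\frac{\|\Delta_1-\Delta_0\|_2}{\sqrt2}=\sqrt{\overline\mu^{(2)}}.$$

Combining this with (12) proves (1).

(2): Let $h(y)=\rho^{-1}(1-e^{-\rho y^2/2})$, so that $G_x=\mathbb Eh(\Delta_x)$. The derivative $h'$ is bounded, and $h''\le1$. Under IED, $\Delta_1-\Delta_0$ is independent of $\Delta_0$. Taylor's theorem gives

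$$G_1-G_0\le\mathbb E[h'(\Delta_0)]\,\mathbb E[\Delta_1-\Delta_0]+\tfrac12\mathbb E(\Delta_1-\Delta_0)^2=\overline\mu^{(2)}.$$

Combining this with (12) proves (2).

(3): Finite fourth moments imply $S_x=\overline\sigma_x^{(2)}+O_P(n^{-1/2})$ and $Q_x=O_P(1)$. With $\rho=\rho_0/\sqrt q$, it follows that $S_x^\pm=\overline\sigma_x^{(2)}+O_P(n^{-1/2})$. Both $\hat L$ and $\hat L_{\rm IED}$ are locally Lipschitz functions of $(S_x^\pm)_x$ near positive values, which proves (3). ∎
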